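# The Limits of Polynomial Moments in Empirical Likelihood Kernel Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood weights that match a fixed number of correct moments lower the variance of a kernel density estimator. We determine how far this improvement extends when the first $q\sim c\log n$ polynomial moments are matched. The density is log-concave, with a logarithm that behaves like the same power in both tails. The bandwidths are nonrandom, either common or adaptive. The moments are exact, or are averaged over a fixed number of independent samples from the same density.

There is a constant $c_0$ such that, with probability tending to one, the weights exist for $c<c_0$ and do not exist for $c>c_0$. The known reduction in sampling error persists for $c<c_0/2$. For $c_0/2<c<c_0$, correct moments increase the integrated squared sampling error by at least $n^{\theta-1-o_p(1)}$, and the likelihood ratio statistic is $n^{\theta+o_p(1)}$, for an exponent $\theta\in(0,1)$ that we identify. For normal data, $c_0=1$ and $\sqrt\theta$ is the $c$-quantile of the semicircle law. With a common bandwidth, empirical likelihood then loses the rate $n^{-4/5}$ at about $0.775\log n$ moments, and the best possible probability weights lose it at about $0.876\log n$.

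## 1 Introduction

A kernel density estimate based on a small sample can often be supplemented by outside information about moments. Chen (1997) incorporated such information through Empirical Likelihood (EL) weights and showed that they reduce the variance by a term of order $n^{-1}$. Wen, Wu and Leatham (2021), hereafter WWL, extended this result to adaptive bandwidths. They obtained the moments from neighboring locations and applied the method to crop yields.

The reduction in their Theorem 2.1 grows with every moment that is added. This suggests using as many correct moments as the optimization will accept. WWL report, however, that polynomial moments of order four can already disturb its convergence, and they recommend splines instead. In this study we ask how much polynomial moments can deliver. We consider a class of light-tailed densities that contains the skew normal family used in their simulations.

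We obtain three results. First, the variance reduction of Chen and WWL remains valid, in integrated form and in probability, up to one half of the number of moments that can be matched. The fraction one half is the same for every density in the class. Second, beyond that point the weights still exist, but they increase the sampling error by an amount that exceeds the earlier gain by a power of $n$. This happens even when the moments are known exactly, so it cannot be attributed to outliers among the neighbors. Third, we find the sharp number of moments beyond which no probability weights, and no common bandwidth, can preserve the rate of the ordinary kernel estimator.

Kernel estimation under a fixed number of constraints is also studied by Hall and Presnell (1999) and Oryshchenko and Smith (2019). For a growing number of constraints, Hjort et al. (2009), Chen et al. (2009), Wang and Peng (2023) and the preprint arXiv:2612.22418 give sufficient conditions for the usual EL asymptotics. Our concern is where those asymptotics end and what replaces them. Schennach (2007) showed that EL behaves badly under unbounded, misspecified moments, whereas our moments are correctly specified.

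The existence of the weights is a question about random convex hulls, for which Hayakawa et al. (2023) give general bounds. Neumayer et al. (2026) construct positive quadrature rules on random nodes drawn from a suitably chosen density, a choice that is not available here. For exact normal moments, nonexistence beyond order $\log n$ also follows from the classical location of the extreme Gauss–Hermite nodes. Logarithmic thresholds are known for polynomial regression on Gaussian samples (Glasserman and Yu, 2004) and for sums of random exponentials (Ben Arous et al., 2005). To our knowledge, the intermediate regime for EL, its exponent and the bound for arbitrary weights are new. Our main tool is the theory of weighted polynomials of Mhaskar and Saff (1985) and Saff and Totik (1997).

Section 2 states the results for EL weights, and Section 3 treats arbitrary weights. Section 4 evaluates the thresholds, and Section 5 concludes. The proofs are in the appendices.

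## 2 Empirical Likelihood with Many Polynomial Moments

Let $X_1,\dots,X_n$ be an I.I.D. sample with density $f$, distribution $F$ and empirical distribution $F_n$. Put $g(x)=(x,\dots,x^q)^\top$. The EL weights (Owen, 2001) maximize $\prod_i np_i$ subject to

$$p_i\ge0,\qquad \sum_ip_i=1,\qquad \sum_ip_i\,g(X_i)=\int g\,d\tilde F. \tag{2.1}$$

We allow two choices of the target $\tilde F$.

- *Exact moments.* Here $\tilde F=F$, and all $\omega_l$ below are read as zero.
- *Spatial moments.* Here $\tilde F=\sum_{l=1}^M\omega_lF_{n,l}$, where $F_{n,1}=F_n$ and the $F_{n,l}$ come from independent samples of size $n$ from $f$. The number $M\ge2$ and the weights $\omega_l>0$, which sum to one, are fixed.

The second choice is equation (3.1) of WWL in the favorable case where all locations share one density.

Let $K_h(\cdot)=K(\cdot/h)/h$. The unweighted and weighted adaptive estimators are

$$\check f(x)=\frac1n\sum_iK_{h_n(X_i)}(x-X_i),\qquad \check f_{el}(x)=\sum_ip_iK_{h_n(X_i)}(x-X_i).$$

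We write $\hat f$ and $\hat f_{el}$ when $h_n$ is a constant $h$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

**Assumption 1.** The density $f$ is log-concave. For some $\gamma\ge1$, the ratio $-\log f(x)/|x|^\gamma$ has limits $a_\pm\in(0,\infty)$ as $x\to\pm\infty$.

**Assumption 2.** The kernel $K$ is a bounded, symmetric, unimodal density with finite variance. The measurable function $h_n$ is nonrandom, with $\inf h_n\ge n^{-1/5-o(1)}$. For some $\kappa>0$, both $E\min\{h_n(X_1),1\}$ and $\|E\check f-f\|$ are $O(n^{-\kappa})$.

Under Assumption 1, the bandwidth conditions hold for $h_n=h$ and for the square root rule $h_n=hf^{-1/2}$ of WWL, whenever $h=n^{-\nu+o(1)}$ with $0<\nu\le1/5$. This is verified in the last appendix.

### The critical constants

Put $V(\xi)=a_\pm|\xi|^\gamma$ for $\pm\xi\ge0$, and let $I=\{V\le1\}=[u,v]$. After division by $(\log n)^{1/\gamma}$, the range of the sample converges to $I$. For $0\le s\le1$ and $0\le t<1$, define

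$$W_{s,t}=\max\{V,\ (V+s)/2,\ t\}.$$

For $W=W_{s,t}$ and $c>0$, there is a unique positive measure $\sigma$ of mass $c$, with compact support $S$, such that for some constant $k$ the function

$$G(z)=k+\int\log|z-\tau|\,d\sigma(\tau) \tag{2.2}$$

satisfies $G\le W$ on $\mathbb R$ and $G=W$ on $S$. This is the equilibrium measure of $W$. Let

$$\Gamma(s,t)=\sup\{c:S\subset(u,v)\},\qquad c_0=\Gamma(0,0).$$

Lemma A.1 shows that $\Gamma(s,0)$ decreases continuously and strictly from $c_0$ to $c_0/2$ as $s$ goes from 0 to 1. For $c_0/2<c<c_0$ we may therefore define $\theta\in(0,1)$ by

$$\Gamma(1-\theta,0)=c. \tag{2.3}$$

### The effect of the weights

We measure the effect of the weights by the change in integrated squared sampling error,

$$\mathcal E_n=\|\check f_{el}-E\check f\|^2-\|\check f-E\check f\|^2 .$$

Let $J=g-Eg(X_1)$, let $\Sigma$ be the covariance matrix of $J(X_1)$, and let $\ell_n=-2\sum_i\log(np_i)$ be the likelihood ratio statistic.

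**Theorem 2.1.** *Suppose that Assumptions 1 and 2 hold, that $q\to\infty$, and that $q/\log n\to c\in[0,\infty)$. The following statements hold for both exact and spatial moments.*

*(i) With probability tending to one, (2.1) has a strictly positive solution if $c<c_0$, and has no solution if $c>c_0$.*

*(ii) If $c<c_0/2$, then*

$$\mathcal E_n=-\{1+o_p(1)\}\,\frac{1-\sum_l\omega_l^2}{n}\int J(x)^\top\Sigma^{-1}J(x)f^2(x)\,dx .$$

*(iii) If $c_0/2<c<c_0$, then $\ell_n=n^{\theta+o_p(1)}$ and*

$$\mathcal E_n=\{1+o_p(1)\}\,\|\check f_{el}-\check f\|^2\ \ge\ n^{\theta-1-o_p(1)} .$$

*If in addition $\theta\le4/5$, then $\mathcal E_n=n^{\theta-1+o_p(1)}$.*

**Remark 2.1.** With exact moments, the gain in (ii) is the integral of the variance reduction in equation (2.10) of WWL. Their theorem concerns fixed $q$ and is not contradicted by (iii). Parts (ii) and (iii) locate the point at which its conclusion stops extending.

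**Remark 2.2.** The source of the loss can be described informally. The target places mass of order $1/n$ at extreme points where the sample has no observations. Polynomials of high degree detect this mass. The weights can imitate it only by an oscillation that reaches the center of the distribution.

The loss eventually dominates the whole error of the estimator.

**Corollary 2.1.** *In Theorem 2.1, let the bandwidth be a constant $h\asymp n^{-1/5}$, and let $f''\in L^2$. Then $\|\hat f_{el}-f\|/\|\hat f-f\|$ tends in probability to one if $c<\Gamma(4/5,0)$, and to infinity if $\Gamma(4/5,0)<c<c_0$.*

## 3 Arbitrary Probability Weights

WWL note that other members of the generalized EL family gave nearly the same numerical results. Exponential tilting does not avoid the problem found above, since the lower bound on $\|\check f_{el}-\check f\|$ in Theorem 2.1(iii) also holds for its weights. We now consider all solutions of (2.1). Write

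$$\hat f_{p,h}(x)=\sum_ip_iK_h(x-X_i),\qquad c_1=\Gamma(0,2/5).$$

**Theorem 3.1.** *Suppose that Assumption 1 holds, that $K$ is as in Assumption 2, and that $q/\log n\to c<\infty$. The moments may be exact or spatial.*

*(i) Let $0<t<1/2$ and $c>\Gamma(0,t)$. With probability tending to one, every solution $p$ of (2.1) and every $h>0$ satisfy*

$$\|\hat f_{p,h}-f\|^2\ge n^{-2t}.$$

*If $c>c_1$, this holds for some $t<2/5$.*

*(ii) Let $c<c_1$ and $h\asymp n^{-1/5}$. If $p$ minimizes $\|\hat f_{p,h}-\hat f\|$ subject to (2.1), then $\|\hat f_{p,h}-\hat f\|^2=o_p(n^{-4/5})$.*

**Remark 3.1.** The weights and bandwidth in (i) may depend on the data and on $f$. The weights in (ii) solve a quadratic program that uses only the data and the target moments. Lemma A.1 gives $\Gamma(4/5,0)<c_1<c_0$. Thus, under the conditions of Corollary 2.1, there is always a range in which EL loses the rate although other weights keep it. There is also a further range in which weights exist but all of them lose the rate.

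## 4 Examples

The endpoints of $S=[a,b]$ satisfy

$$\int_a^b\frac{W'(\xi)\,d\xi}{\sqrt{(\xi-a)(b-\xi)}}=0,\qquad \frac1\pi\int_a^b\frac{\xi W'(\xi)\,d\xi}{\sqrt{(\xi-a)(b-\xi)}}=c \tag{4.1}$$

(Saff and Totik, 1997, Theorem IV.1.11). If $a_+=a_-$, symmetry and Lemma A.1 give $S=I$ at the critical mass, so the second equation evaluates $\Gamma$ directly.

For the normal density we obtain $c_0=1$, and (2.3) becomes

$$c=\frac2\pi\int_{-1}^{\sqrt\theta}\sqrt{1-r^2}\,dr .$$

Hence $\sqrt\theta$ is the $c$-quantile of the semicircle law on $[-1,1]$. Also $\Gamma(0,t)=\frac4\pi\int_0^{\sqrt{1-t}}\sqrt{1-r^2}\,dr$. For the standard normal, the integral in Theorem 2.1(ii) equals $\sum_{k=1}^q\|f^{(k)}\|^2/k!\sim\sqrt q/\pi$. The gain from exact moments therefore approaches $\sqrt{\log n}/(\sqrt2\,\pi n)$ before it turns into a loss.

For the logistic density, $\Gamma(s,0)=(1+\sqrt{1-s^2})/\pi$ and $\Gamma(0,t)=2\sqrt{1-t^2}/\pi$.

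Table 1: Critical values of $q/\log n$

| Transition | Constant | Normal | Logistic |
|---|---|---|---|
| The EL gain becomes a loss | $c_0/2$ | 0.500 | 0.318 |
| EL loses the rate $n^{-4/5}$ | $\Gamma(4/5,0)$ | 0.775 | 0.509 |
| All probability weights lose that rate | $c_1$ | 0.876 | 0.583 |
| No weights exist | $c_0$ | 1.000 | 0.637 |

For the skew normal density with shape $\alpha\ne0$, we have $\gamma=2$, and the two tail constants have ratio $1+\alpha^2$. Let $\vartheta\in(0,\pi/2)$ solve $\tan\vartheta-\vartheta=\pi/\alpha^2$. Solving (4.1) with $W=V$ gives

$$c_0=\frac{\sin^3\vartheta}{(\sin\vartheta-\vartheta\cos\vartheta)\,\max\{(1+\cos\vartheta)^2,\ (1+\alpha^2)(1-\cos\vartheta)^2\}} .$$

This tends to 1 as $\alpha\to0$, and to $3/4$ as $|\alpha|\to\infty$.

## 5 Concluding remarks

For the densities considered here, the existence of EL weights does not show that polynomial moments are safe to impose. Asymptotically, the upper half of the feasible orders is harmful, even when every moment is correct. This gives a theoretical reason for the caution that WWL advise.

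The thresholds are asymptotic, and we do not claim that they are accurate at the sample sizes of crop yield studies. We have not determined the behavior at the critical values, or whether the lower bound on $\mathcal E_n$ is attained when $\theta>4/5$. For normal data the latter case is $0.9797\ldots<c<1$. Pilot-estimated adaptive bandwidths and neighbors with different densities are also outside our results.

## References

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields* 132.

Chen, S. X. (1997). Empirical likelihood-based kernel density estimation. *Australian Journal of Statistics* 39.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* 96.

Glasserman, P. and Yu, B. (2004). Number of paths versus number of basis functions in American option pricing. *Annals of Applied Probability* 14.

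Hall, P. and Presnell, B. (1999). Density estimation under constraints. *Journal of Computational and Graphical Statistics* 8.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields* 185.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics* 37.

Ivanov, K. G. and Totik, V. (1990). Fast decreasing polynomials. *Constructive Approximation* 6.

Mhaskar, H. N., Narcowich, F. J. and Ward, J. D. (2001). Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation* 70.

Mhaskar, H. N. and Saff, E. B. (1985). Where does the sup norm of a weighted polynomial live? *Constructive Approximation* 1.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

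Oryshchenko, V. and Smith, R. J. (2019). Improved density and distribution function estimation. *Electronic Journal of Statistics* 13.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields*. Springer.

Schennach, S. M. (2007). Point estimation with exponentially tilted empirical likelihood. *Annals of Statistics* 35.

Wang, S. and Peng, H. (2023). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.

Wen, K., Wu, X. and Leatham, D. J. (2021). Spatially smoothed kernel densities with application to crop yield distributions. *Journal of Agricultural, Biological and Environmental Statistics* 26. Our numbering follows a manuscript copy without a title page, which we attribute to these authors from memory.

An improved dimensional growth rate for empirical likelihood (2026). arXiv:2612.22418.

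## Appendices

### Notation and preliminary bounds

Write $L=\log n$. We abbreviate "with probability tending to one" by w.h.p. The relation $A_n\preceq B_n$ means that $A_n\le n^\epsilon B_n$ w.h.p. for every $\epsilon>0$. The positive constants $C$ and $\delta$ may change from line to line. The letter $P$ denotes a real polynomial of degree at most $q$.

We locate points by $\xi=x/L^{1/\gamma}$. The functions $V$, $W$ and $G$ are always evaluated at $\xi$. Unless stated otherwise, intervals and derivatives refer to $\xi$. The kernels, $f$ and $\|\cdot\|$ keep their original scale. Derivatives in $x$ are no larger than those in $\xi$.

By Assumption 1, for each $\epsilon>0$ and large $n$, the density of $\xi$ lies everywhere between $n^{-(1+\epsilon)V-\epsilon}$ and $n^{-(1-\epsilon)V+\epsilon}$. Hence the extremes of each sample tend in probability to $u$ and $v$. By Markov's inequality, every fixed bounded interval $B$ satisfies

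$$\int_Bn^V\,d(F+F_n+\tilde F)\preceq1. \tag{A.1}$$

Let $W=W_{s,t}$, and suppose that $|P|\le n^W$ on a fixed neighborhood of $B$. The function $n^W$ varies by a bounded factor over intervals of length $2/L$ there. A. A. Markov's polynomial inequality therefore gives

$$|P'|\le CL^3n^W,\qquad |P''|\le CL^6n^W\qquad\text{on }B. \tag{A.2}$$

Divide $B$ into $O(L)$ intervals $U$ of length at most $1/L$, and integrate by parts on each. For every subinterval $U'\subset U$ we have $E|(F_n-F)(U')|\le\{F(U)/n\}^{1/2}$, and the same bound holds for $\tilde F$. Since the envelopes of $P$ and $P'$ are nonrandom, we obtain, uniformly over all such $P$,

$$\Big|\int_BP\,d(F_n-F)\Big|+\Big|\int_BP\,d(\tilde F-F)\Big|\preceq\sup_Bn^{W-(V+1)/2}. \tag{A.3}$$

### The critical constants

We use the following classical facts (Saff and Totik, 1997, Theorems I.1.3, I.5.1 and IV.1.10). If $W$ is convex and grows at least linearly in both directions, the measure in (2.2) exists, $S$ is a compact interval, and $G$ is continuous on $\mathbb C$.

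The maximum principle on $\mathbb C\setminus S$ then gives a domination property:

> (D) If $\varphi$ is subharmonic on $\mathbb C$, $\varphi\le c\log|z|+O(1)$ at infinity, and $\varphi\le W$ on $S$, then $\varphi\le G$.

Consequently $G=G_{c,W}$ is unique and is nondecreasing in $c$ and in $W$. It changes by at most $\sup|W-\tilde W|$ when $W$ is replaced by $\tilde W$. For $W\ge0$ and $c'<c$ we have $(c'/c)G_{c,W}\le G_{c',W}\le G_{c,W}$, so $G$ depends continuously on $c$, locally uniformly.

On each component of $\mathbb R\setminus S$, the function $W-G$ is nonnegative and strictly convex, and it vanishes at the finite endpoint. Thus $G<W$ off $S$. Moreover $G$ increases strictly as one moves away from $S$ along the line, so $S$ contains every minimizer of $W$. For $W=W_{s,t}$ it follows that $0\in S$, and that $S\subset(u,v)$ if and only if $G(u)<1$ and $G(v)<1$.

**Lemma A.1.**

*(a) We have $0<\Gamma(s,t)<\infty$. If $c<\Gamma(s,t)$, then $S\subset(u,v)$. If $c=\Gamma(s,t)$, then $S\subset I$ and $S$ contains $u$ or $v$.*

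*(b) The function $\Gamma$ is continuous. It decreases strictly when $W_{s,t}$ is replaced by a pointwise larger, different member of the family.*

*(c) We have $\Gamma(1,0)=c_0/2$. For $c<c_0/2$, the functions $W_{1,0}$ and $(V+1)/2$ have the same $G$.*

*Proof.* (a) On a small interval $U$ about zero, $W\le1-\delta$. By the maximum principle, $G$ is at most $1-\delta$ plus $c$ times the Green function of $\mathbb C\setminus U$ with pole at infinity. Thus $G(u),G(v)<1$ for small $c$. If $S\subset I$, comparison with the right endpoint of $S$ gives

$$W(v+1)\ge G(v+1)\ge c\log\{1+(v-u)^{-1}\},$$

which bounds $c$. The condition $G(u),G(v)<1$ is open and monotone in $c$, so it holds exactly for $c<\Gamma$. At $c=\Gamma$, the function $G$ is a locally uniform limit of functions harmonic off $I$. Hence $S\subset I$.

(b) We first prove a rigidity statement. Let $W\le\tilde W$ belong to the family, let $c$ be critical for $W$, and let $\tilde c\ge c$. Suppose that the support for $(\tilde c,\tilde W)$ lies in $I$. We claim that $\tilde c=c$ and $\tilde W=W$.

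Say that $v\in S$. The difference $\Delta=\tilde G-G$ is nonnegative and harmonic off $I$. For small $x>0$,

$$\Delta(v+x)\le\tilde W(v+x)-G(v)=V(v+x)-1=O(x).$$

The function $z\mapsto\Delta(v+z^2)$ is nonnegative and harmonic in the right half-plane. Harnack's inequality gives $\Delta(v+z^2)\ge z\Delta(v+1)$ for $0<z<1$. Hence $\Delta(v+1)=0$, and $\Delta\equiv0$. It follows that $\tilde c=c$ and that $\tilde W=W$ on $S\supset[0,v]$. Both $W$ and $\tilde W$ are functions of $V$ and equal $V$ off $I$, so they coincide. This proves the claim, and strict monotonicity follows.

Now let $W_j\to W$ uniformly within the family, with critical masses $\Gamma_j$ and $\Gamma$. Openness of the condition $G(u),G(v)<1$ gives $\liminf\Gamma_j\ge\Gamma$. If $c<\limsup\Gamma_j$, then $G_{c,W}$ is harmonic off $I$, and rigidity excludes $c>\Gamma$. This proves continuity.

(c) The two functions agree on $I$. If $S\subset(u,v)$ for one of them, convexity shows that its $G$ also lies below the other. By uniqueness they have the same $G$. Finally, $G_{c,(V+1)/2}=(G_{2c,V}+1)/2$. ∎

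### Polynomials below the critical constant

Define $|P|_W=\sup_{\mathbb R}|P|\,n^{-W}$.

**Lemma A.2.** *Let $W=W_{s,t}$ and $c<c'<\Gamma(s,t)$, and let $G$ and $S$ correspond to the mass $c'$. The following statements hold for large $n$, uniformly over $|P|_W=1$.*

*(a) We have $|P|\le n^G$. There is an interval $U_P$ of length $L^{-4}$, centered at a point $\xi_P\in S$, on which $|P|\ge n^W/2$. Both $F(U_P)$ and $F_n(U_P)$ are $\succeq n^{-V(\xi_P)}$.*

*(b) We have $|\int P\,d(F_n-\tilde F)|\preceq n^{-\delta}+n^{(s-1)/2}+n^{t-1/2}$.*

*Proof.* Apply (D) to $L^{-1}\log|P/A|$, where $A=\max_S|P|n^{-W}$. This gives $|P|\le An^G\le An^W$, so $A=1$. Let $\xi_P$ attain the maximum. The lower bound on $U_P$ follows from (A.2).

Each $U_P$ contains a cell of a fixed grid of mesh $L^{-4}/2$. Since $\max_SV<1$, the $O(L^4)$ relevant cells have expected counts at least $n^\delta$. By Chebyshev's inequality, w.h.p. each of them contains at least half its expected count. This proves (a).

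Since $G<V$ outside $(u,v)$ and $G$ grows logarithmically, there is an interval $B=\{V\le1-\delta\}$ outside which $G\le V-\delta(1+V)$. Hence $\int_{B^c}n^G\,d(F_n+\tilde F)\preceq n^{-\delta}$. Applying (A.3) on $B$ proves (b). ∎

Put $w_i=np_i$, $\psi(z)=\min\{z^2,|z|\}$ and $d_n=n^{-1}\sum_i\psi(w_i-1)$. Splitting according to whether $|w_i-1|\le1$ gives, for any numbers $z_i$,

$$\frac1n\sum_i|w_i-1||z_i|\le d_n^{1/2}\Big(\frac1n\sum_iz_i^2\Big)^{1/2}+d_n\max_i|z_i|. \tag{A.4}$$

**Lemma A.3.** *Let $c<c_0$. Put $s=1$ if $c\le c_0/2$, and $s=1-\theta$ otherwise. W.h.p. the EL weights exist and have the form $w_i=1/\{1+\hat P(X_i)\}$, where*

$$|\hat P|_{W_{s,0}}\preceq n^{-s},\qquad \frac{d_n}4\le\frac{\ell_n}{2n}\le\int\hat P\,dF_n\preceq n^{-s}.$$

*Proof.* Fix $0<s'<s$, so that $c<\Gamma(s',0)$, and put $W=W_{s',0}$. On the space of polynomials with $\int P\,d\tilde F=0$, consider

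$$\Lambda(P)=\int\log(1+P)\,dF_n,$$

with $\Lambda=-\infty$ unless all $1+P(X_i)>0$. This function is concave and upper semicontinuous, and $\Lambda(0)=0$.

We use the inequality $\log(1+z)\le z-\psi(z)/4$ and the identity $\psi(n^{W-s'})=n^{V-s'}$. On the sphere $|P|_W=n^{-s'}$, Lemma A.2 gives, uniformly,

$$\int\psi(P)\,dF_n\succeq n^{-s'},\qquad\Big|\int P\,dF_n\Big|\preceq n^{-s'-\delta}.$$

Thus w.h.p. $\Lambda<0$ on the sphere. It then has a maximizer $\hat P$ inside the sphere, and $\int\hat P\,dF_n\le n^{-s'}$.

Set $p_i=[n\{1+\hat P(X_i)\}]^{-1}$. The first-order conditions give $\sum_ip_iP(X_i)=0$ for every $P$ in the space. Taking $P=\hat P$ gives $\sum_ip_i=1$, so (2.1) holds. Any other solution $p'$ satisfies $\sum_i\log(p'_i/p_i)\le\sum_i(p'_i/p_i-1)=0$. Hence $p$ is the EL solution, and in particular it does not depend on $s'$.

Finally, $\ell_n/(2n)=\Lambda(\hat P)\le\int\hat P\,dF_n$, and $\ell_n/2=\sum_i(w_i-1-\log w_i)\ge nd_n/4$. Let $s'\uparrow s$. ∎

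### Polynomials above the critical constant

The next lemma supplies all the lower bounds. Its proof uses a product of Chebyshev polynomials, a standard device for building fast decreasing polynomials; see Ivanov and Totik (1990) for the general theory.

**Lemma A.4.** *Let $W=W_{s,t}$, $c>\Gamma(s,t)$ and $\max(s,t)\le r<1$. There is $\delta>0$ such that w.h.p. a polynomial $P$ with the following properties exists. On a fixed neighborhood of $\{V\le r\}$ we have $0\le P\le n^{W-\delta}$. Moreover,*

$$\int\chi P\,d(\tilde F-\mu)\ge\tfrac12 \tag{A.5}$$

*for every measure $\mu=\sum_ip_i\delta_{X_i}$ satisfying (2.1) and every measurable $\chi$ with $1\{V<\max(s,t)\}\le\chi\le1\{V\le r\}$.*

*Proof.* Put $c^*=\Gamma(s,t)$ and $\epsilon=(c-c^*)/8$. Let $G,\sigma,k,S$ correspond to the mass $c^*$. By Lemma A.1 and reflection, we may assume that $v\in S\subset I$. Let $\eta>0$ be small. The constants $C$, $C_1$ and $k_0$ below do not depend on $\eta$.

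*Step 1: the main factor.* Choose $\lfloor c^*L/2\rfloor$ points $\tau_j\in S$ such that $2L^{-1}\sum_j\delta_{\tau_j}\to\sigma$ weakly. Put

$$R(\xi)=n^k\prod_j(\xi+4\eta-\tau_j)^2 .$$

Truncate the logarithm from below, use weak convergence, and remove the truncation by Dini's theorem. This gives $R(\xi)\le n^{G(\xi+4\eta)+o(1)}$ uniformly on compact sets. Therefore $R\le n^{W+C\eta}$ on $[u-1,v+1]$ for large $n$. The polynomial $R$ increases on $[v-4\eta,\infty)$. Since $G(v+3\eta)>G(v)=1$, we also have $R(v-\eta)=n^{G(v+3\eta)+o(1)}\ge n$.

*Step 2: a point that the sample misses.* Let $H=-\log(1-F)$, as a function of $\xi$. It is convex by log-concavity, and $H/L\to V$ on $(0,\infty)$. Thus $H'\le C_1L$ on $(-\infty,v+1]$. Put $\rho=L^{-3/2}$.

For exact moments, define $y$ by $1-F(y)=1/(nL)$, and let $\mathcal Z$ be empty. Since $n\{1-F(y-\rho)\}\to0$, w.h.p. no observation exceeds $y-\rho$.

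For spatial moments, let $y$ be the largest observation from locations $2,\dots,M$. Let $\mathcal Z$ consist of the observations from location 1 that exceed $y$. By exchangeability, $|\mathcal Z|=O_p(1)$. The values of $H$ at the pooled observations are independent standard exponentials. Their top spacings are therefore exponential with means $1,1/2,1/3,\dots$. As $C_1L\rho\to0$, w.h.p. no other observation lies within $\rho$ of $y$.

In both cases, w.h.p. $|y-v|<\eta/2$ and all observations exceed $u-1$.

*Step 3: localization at $y$.* Let $Y_{d,m}$ be the Chebyshev polynomial of degree $m$ for $[u-1,y-d]$, normalized to equal one at $y$. It is positive and increasing on $[y-d,\infty)$. For $0<d\le2\eta$ and a constant $k_0>0$,

$$|Y_{d,m}|\le\min\{1,\,2e^{-k_0m\sqrt d}\}\qquad\text{on }[u-1,y-d].$$

Let $\rho_j=2^j\rho$, for $j\ge0$, run over the values not exceeding $2\eta$. Put $m_j=\lceil2C_1L\sqrt{\rho_j}/k_0\rceil$ and

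$$Y=Y_{\eta/2,\lfloor\epsilon L\rfloor}\;Y_{\rho,\lfloor\epsilon L\rfloor}\;\prod_jY_{\rho_j,m_j}.$$

Since $\sum_jm_j\le CL\sqrt\eta+O(\log L)$, the degree of $Y$ is at most $3\epsilon L$ for small $\eta$. Define

$$Q(\xi)=\frac{\xi-u+1}{y-u+1}\cdot\frac{y-\rho-\xi}{\rho}\cdot\prod_{z\in\mathcal Z}\Big(\frac{\xi-z}{y-z}\Big)^2\cdot Y(\xi)^2\cdot\frac{R(\xi)}{R(y)} .$$

W.h.p. its degree is at most $q$. It is nonnegative on $[u-1,y-\rho]$, nonpositive elsewhere, and zero on $\mathcal Z$. Hence $Q(X_i)\ge0$ for all $i$, while $Q(y)=-1$. The product of its first three factors is at most $L^{O_p(1)}$ on $[u-1,y-\rho]$.

*Step 4: estimates.* Put $B=[u-1,v-\eta]$. On $B$, Step 1 and the first factor of $Y$ give

$$Q\preceq n^{W-1+C\eta-k_0\epsilon\sqrt{2\eta}} .$$

Fix $\eta$ so small that $2\delta:=k_0\epsilon\sqrt{2\eta}-C\eta>0$ and that $B$ contains a neighborhood of $\{V\le r\}$.

Next let $v-\eta<\xi\le y-\rho$. Then $R(\xi)\le R(y)$. The second factor of $Y$ is $O(e^{-k_0\epsilon L^{1/4}})$, which absorbs $L^{O_p(1)}$. The factor with $\rho_j\le y-\xi<2\rho_j$ is at most $2e^{-C_1L(y-\xi)}$ in absolute value. Hence, uniformly in this range,

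$$Q(\xi)\le o_p(1)\,e^{2H(\xi)-2H(y)} .$$

For exact moments, this range contributes $o(e^{-H(y)})$ to $\int Q\,dF$. Since $Q\le-1$ on $[y,\infty)$, that half-line contributes at most $-e^{-H(y)}=-1/(nL)$.

For spatial moments, $e^{-H(y)}=O_p(1/n)$. The sum of $e^{2H}$ over all observations is a sum of $Mn$ inverse squares of uniform variables, so it is $O_p(n^2)$. The range therefore contributes $o_p(1/n)$ to $\int Q\,d\tilde F$, while the point $y$ contributes at most $-\min_l\omega_l/n$.

In both cases, $P=2nLQ$ satisfies w.h.p. $0\le P\le n^{W-\delta}$ on $B$ and $\int_{B^c}P\,d\tilde F\le-1$. Since $W=V$ wherever $\chi<1$,

$$\int\chi P\,d\mu\le\int P\,d\mu=\int P\,d\tilde F\le\int\chi P\,d\tilde F+\int_Bn^{V-\delta}\,d\tilde F-1 .$$

Now (A.1) gives (A.5). ∎

### Proof of Theorem 2.1

**Part (i).** Existence is Lemma A.3. If $c>c_0$, apply Lemma A.4 with $s=t=0$ and $\chi=0$. A solution of (2.1) would give $0\ge1/2$.

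**Kernel bounds.** For a finite signed measure $m$, put $\mathcal Km=\int K_{h_n(y)}(\cdot-y)\,dm(y)$, on the original scale. Let $\mu=\sum_ip_i\delta_{X_i}$, $N=\mathcal K(F_n-F)$ and $D=\mathcal K(\mu-F_n)$. Then $D=\check f_{el}-\check f$ and

$$\mathcal E_n=\|D\|^2+2\langle N,D\rangle .$$

Write $\|\cdot\|_F$ for the norm of $L^2(F)$. For $e\in L^2(\mathbb R)$, the function $\zeta_e(y)=(K_{h_n(y)}*e)(y)$ is dominated by the Hardy–Littlewood maximal function of $e$. The maximal inequality, duality and the lower bound on $h_n$ give

$$\|\zeta_e\|_F\le C\|e\|,\qquad\|\mathcal K(aF)\|\le C\|af\|\le C\|a\|_F,\qquad\|\mathcal Km\|\le n^{1/10+o(1)}|m|(\mathbb R). \tag{A.6}$$

Computing variances gives $E\langle N,e\rangle^2\le C\|e\|^2/n$ and $E\|\mathcal K\{a(F_n-F)\}\|^2\le n^{-4/5+o(1)}\|a\|_F^2$. In particular $\|N\|\preceq n^{-2/5}$. Now let $a$ range over a nonrandom space of dimension at most $q+1$. Expansion in an orthonormal basis shows that, uniformly in $a$,

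$$\|\mathcal K\{a(F_n-F)\}\|\preceq n^{-2/5}\|a\|_F,\qquad|\langle N,\mathcal K(aF)\rangle|\preceq n^{-1/2}\|a\|_F. \tag{A.7}$$

Let $c<c_0$, and take $s$ from Lemma A.3. We have

$$w_i-1=-\hat P(X_i)+w_i\hat P(X_i)^2,\qquad\frac1n\sum_iw_i\hat P(X_i)^2=\int\hat P\,dF_n\preceq n^{-s}. \tag{A.8}$$

Put $A=\{V\le s\}$ and $a=\hat P1_A$. Lemma A.3 and (A.1) give $\|a\|_F\preceq n^{-s/2}$ and $\int_{A^c}|\hat P|\,dF_n\preceq n^{-s}$. By (A.6)–(A.8),

$$\|D+\mathcal K(aF)\|\preceq n^{-s+1/10}+n^{-s/2-2/5}.$$

Consequently

$$\|D\|\preceq n^{-s/2}+n^{-s+1/10},\qquad|\langle N,D\rangle|\preceq n^{-(1+s)/2}+n^{-s-3/10}. \tag{A.9}$$

**Part (iii).** Here $0<s=1-\theta<1$. Take $0<\eta<\min\{s,1-s,\kappa\}/4$ and $t=s/2+\eta$. By Lemma A.1, $\Gamma(s,t)<\Gamma(s,0)=c$. Let $P$ be given by Lemma A.4 with $r=s$. By (A.3), $|\int_AP\,d(\tilde F-F_n)|\preceq n^{t-1/2}$. Thus (A.5) yields

$$\int_AP\,d(F_n-\mu)\ge\tfrac12-o_p(1).$$

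Let $\chi_0$ be a fixed smooth cutoff, equal to one on $\{V\le2\eta\}$ and zero outside $\{V\le3\eta\}$. Put $\varphi=\chi_0P$. Wherever $1_A-\chi_0\ne0$, we have $|P|\le n^{(V+s)/2-\delta}\le n^{s-\delta}$. Since $d_n\preceq n^{-s}$, (A.1) and (A.4) give

$$\Big|\int(1_A-\chi_0)P\,d(F_n-\mu)\Big|\preceq n^{-\delta}.$$

Using also (A.2), we obtain

$$\int\varphi\,d(F_n-\mu)\ge\tfrac14\ \text{ w.h.p.},\qquad\|\varphi\|_\infty+\|\varphi'\|_\infty+\|\varphi\|\preceq n^{s/2+3\eta/2}. \tag{A.10}$$

Now (A.4) implies $d_n\succeq n^{-s-3\eta}$. Letting $\eta\downarrow0$ and using Lemma A.3 gives $\ell_n=n^{\theta+o_p(1)}$.

Next, $|\zeta_\varphi-\varphi|\le C(\|\varphi\|_\infty+\|\varphi'\|_\infty)\min\{h_n,1\}$. By (A.4) and Assumption 2,

$$\Big|\langle D,\varphi\rangle-\int\varphi\,d(\mu-F_n)\Big|\preceq n^{s/2+3\eta/2}\big(n^{-s/2-\kappa/2}+n^{-s}\big).$$

The right side tends to zero polynomially. Hence $|\langle D,\varphi\rangle|\ge1/8$ w.h.p., and $\|D\|^2\succeq n^{-s-3\eta}$. Letting $\eta\downarrow0$ gives $\|D\|^2\succeq n^{-s}$. By (A.9), the term $\langle N,D\rangle$ is negligible in comparison, and $\|D\|^2\preceq n^{-s}$ when $s\ge1/5$. This proves (iii).

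The lower bound on $\|D\|$ used only (2.1) and $d_n\preceq n^{-s}$. For $0\le w\le n$,

$$\psi(w-1)/4\le w\log w-w+1\le CL\,\psi(w-1).$$

Exponential tilting minimizes the sum of the middle expression subject to (2.1). Comparison with the EL weights shows that it also has $d_n\preceq n^{-s}$. This proves the claim at the start of Section 3.

**Part (ii).** Let $\phi_0=1,\phi_1,\dots$ be the orthonormal polynomials of $F$, so that $J^\top\Sigma^{-1}J=\sum_{k=1}^q\phi_k^2$. Take $W=W_{1,0}$ and $c<c'<c_0/2$, and let $G$ correspond to $c'$.

*Step 1: empirical inner products.* Since $2W-V=1$ on $I$, Lemma A.2(a) gives $1=\|\phi_k\|_F^2\ge n^{1-o(1)}|\phi_k|_W^2$. With Lemma A.1(c), it follows that, uniformly in $k\le q$,

$$|\phi_k|\le n^{G-1/2+o(1)}\le n^{V/2+o(1)} .$$

There is a compact interval $B$, containing $I$ in its interior, on which $G\le1-\delta$. Outside $B$, Lemma A.1(c) gives $2G-1\le V-\delta(1+V)$. Therefore $\sup_B\phi_k^2\le n^{1-\delta}$ and $\int_{B^c}\phi_k^2\,dF\le n^{-\delta}$. For every nonrandom $\zeta$, bounding the variance and the bias separately gives

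$$E\Big|\int_B\zeta\phi_k\,dF_n-\int\zeta\phi_k\,dF\Big|^2\le2n^{-\delta}\|\zeta\|_F^2 . \tag{A.11}$$

The same holds for each $F_{n,l}$, and w.h.p. all observations lie in $B$.

*Step 2: linearization.* Lemmas A.2 and A.3 give $|\hat P|\preceq n^{G-1}$, so $\max_i|w_i-1|\preceq n^{-\delta}$. Write $\hat P=\sum_{k=0}^q\lambda_k\phi_k$ and $\beta_k=\int\phi_k\,d(F_n-\tilde F)$. Then $\beta_0=0$ and $|\beta|\preceq n^{-1/2}$. Since $1-w_i=w_i\hat P(X_i)$, the constraints read

$$\sum_{k=0}^q\Big\{\frac1n\sum_iw_i\phi_j(X_i)\phi_k(X_i)\Big\}\lambda_k=\beta_j,\qquad0\le j\le q .$$

By (A.11), this matrix is w.h.p. within $n^{-\delta}$ of the identity in operator norm. Hence $|\lambda-\beta|\preceq n^{-1/2-\delta}$.

By (A.6)–(A.8), $\|D+\mathcal K(\hat PF)\|\preceq n^{-9/10}$. Put $e_k=\mathcal K(\phi_kF)$ and $D_0=\sum_{k=1}^q\beta_ke_k$. Applying (A.6) and (A.7) to $\sum_k(\lambda_k-\beta_k)\phi_k$ gives

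$$n\mathcal E_n=n\|D_0\|^2-2n\langle N,D_0\rangle+o_p(1).$$

*Step 3: the quadratic forms.* Let $\Omega=(\langle e_j,e_k\rangle)_{1\le j,k\le q}$, which has bounded operator norm by (A.6). Let $\phi=(\phi_1,\dots,\phi_q)^\top$, and let $\zeta$ be the vector of the centered functions $\zeta_{e_k}$. Then $E\phi\zeta^\top=\Omega$ and $E|\zeta|^2\le C\operatorname{tr}\Omega$.

Put $\alpha_1=1-\omega_1$ and $\alpha_l=-\omega_l$ for $l>1$. List all observations as $Z_i$, with locations $l(i)$. For exact moments there is only location 1. Then

$$n\|D_0\|^2=\frac1n\sum_{i,j}\alpha_{l(i)}\alpha_{l(j)}\,\phi(Z_i)^\top\Omega\,\phi(Z_j),\qquad n\langle N,D_0\rangle=\frac1n\sum_{i:\,l(i)=1}\sum_j\alpha_{l(j)}\,\zeta(Z_i)^\top\phi(Z_j).$$

The parts with $i\ne j$ have mean zero. Their variances are $O(\operatorname{tr}\Omega^2)$ and $O(E|\zeta|^2)$, and both of these are $O(\operatorname{tr}\Omega)$. By (A.11), the diagonal parts equal $\sum_l\alpha_l^2\operatorname{tr}\Omega+o_p(1)$ and $\alpha_1\operatorname{tr}\Omega+o_p(1)$. Since $\sum_l\alpha_l^2-2\alpha_1=\sum_l\omega_l^2-1$,

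$$n\mathcal E_n=-\Big(1-\sum_l\omega_l^2\Big)\operatorname{tr}\Omega+O_p\big(\sqrt{\operatorname{tr}\Omega}\big)+o_p(1). \tag{A.12}$$

*Step 4: the trace.* Take $\eta=\min\{\kappa,1\}/3$. Let $\chi$ be a fixed smooth cutoff, equal to one on $\{V\le\eta\}$ and zero outside $\{V\le2\eta\}$. Then $\|(1-\chi)\phi_kf\|^2\le\sup_{V\ge\eta}f\le n^{-\eta+o(1)}$. By (A.6), a bound of the same form holds for $\|\mathcal K\{(1-\chi)\phi_kF\}\|^2$.

The function $\varphi=\chi\phi_k$ and its derivative are at most $n^{\eta+o(1)}$ in absolute value. On the original scale,

$$\mathcal K(\varphi F)(x)-\varphi(x)f(x)=\int K_{h_n(y)}(x-y)\{\varphi(y)-\varphi(x)\}\,dF(y)+\varphi(x)\{E\check f(x)-f(x)\}.$$

Since $K_h(z)\le\min\{\|K\|_\infty/h,\,1/|z|\}$, we have $\sup E\check f=O(L)$. By Cauchy–Schwarz, the squared norm of the first term is at most $n^{2\eta+o(1)}E\min\{h_n(X_1)^2,1\}$. The second term has norm at most $n^{\eta-\kappa+o(1)}$. Thus $\|e_k-f\phi_k\|\le n^{-\delta}$, and

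$$\operatorname{tr}\Omega=\sum_{k=1}^q\int\phi_k^2f^2\,dx+o(1).$$

Polynomials are dense in $L^2(F)$, because $F$ has an exponential moment. Hence $\sum_{k\ge0}\int\phi_k^2f^2\,dx$ is the trace of multiplication by $f$ on $L^2(F)$. That positive operator is not compact, so its trace is infinite. Therefore $\operatorname{tr}\Omega\to\infty$, and (A.12) proves (ii). ∎

### Proof of Corollary 2.1

The bias satisfies $\|E\hat f-f\|=O(h^2)$, and its inner product with $N$ is $O_p(h^2n^{-1/2})$. In $\|N\|^2$, the diagonal terms sum to $\{1+o(1)\}\int K^2/(nh)$. The off-diagonal sum has mean zero and variance $O(n^{-2}h^{-1})$. Thus $\|\hat f-f\|$ is of exact order $n^{-2/5}$ in probability.

If $c<\Gamma(4/5,0)$, then $s>4/5$, and (A.9) gives $\|D\|=o_p(n^{-2/5})$. If $\Gamma(4/5,0)<c<c_0$, then $s<4/5$ and $\|D\|\succeq n^{-s/2}$. The triangle inequality finishes the proof. ∎

### Proof of Theorem 3.1

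**Part (i).** Apply Lemma A.4 to $W_{0,t}$ with $r=3/4$, and assume $\delta\le1$. Let $\chi$ be a fixed smooth cutoff, equal to one on $\{V\le t\}$ and zero outside $\{V\le t+\delta/4\}$. Put $\varphi=\chi P$. By (A.2), the norm $\|\varphi\|$ and the suprema of $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ are all $\preceq n^{t-3\delta/4}$.

Since $\sup|\tilde F-F|=O_p(n^{-1/2})$, integration by parts gives $\int\varphi\,d(\tilde F-F)=o_p(1)$. By (A.5) and Taylor's formula, w.h.p. all solutions $p$ and all $h>0$ satisfy

$$\langle f-\hat f_{p,h},\varphi\rangle\ge\tfrac14-Ch^2\|\varphi''\|_\infty .$$

Cauchy–Schwarz now proves the claim simultaneously for all $h^2\le n^{-t+\delta/2}$.

For larger $h$ we use Fourier transforms, denoted by $\mathcal F$, on the original scale. Let $m$ be the largest even integer not exceeding $q$. Taylor's formula and (2.1) give, for $|\tau|\le\tau_0$,

$$|\mathcal F\mu(\tau)-\mathcal F\tilde F(\tau)|\le\frac{2\tau_0^m}{m!}\int x^m\,d\tilde F .$$

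The right side does not depend on $p$. Since $EX_1^m\le C^mm!$ and $m\sim cL$, it is $O_p(n^{-1})$ for small fixed $\tau_0$. Hence $\mathcal F\mu-\mathcal Ff$ has norm $O_p(n^{-1/2})$ in $L^2[\tau_0/2,\tau_0]$, uniformly in $p$.

We may also assume that $|\mathcal Ff|\ge1/2$ on this interval. There we have $1-\mathcal FK(h\tau)\ge C^{-1}\min\{h^2,1\}$. Plancherel's theorem gives, uniformly in $p$ and $h$,

$$\|\hat f_{p,h}-f\|\ge C^{-1}\min\{h^2,1\}-O_p(n^{-1/2}).$$

W.h.p. this exceeds $n^{-t}$ for all $h^2>n^{-t+\delta/2}$. The last assertion of (i) follows from the continuity of $\Gamma$.

**Part (ii).** We use the duality argument of Mhaskar et al. (2001). Choose $t\in(2/5,1/2)$ with $c<\Gamma(0,t)$. Put $W=W_{0,t}$ and

$$a=\tfrac12n^{V-W}=\tfrac12\min\{1,n^{V-t}\}.$$

For $|P|_W=1$, Lemma A.2 gives, uniformly, $\int a|P|\,dF_n\succeq1$ and $|\int P\,d(\tilde F-F_n)|\preceq n^{-\delta}$. By homogeneity, w.h.p.

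$$\Big|\int P\,d(\tilde F-F_n)\Big|\le\int a|P|\,dF_n\qquad\text{for all }P .$$

By the Hahn–Banach theorem, there are numbers $z_i$ with $|z_i|\le a(X_i)$ such that $n^{-1}\sum_iz_iP(X_i)=\int P\,d(\tilde F-F_n)$ for all $P$. The weights $p_i=(1+z_i)/n$ satisfy (2.1), and $|\hat f_{p,h}-\hat f|\le\mathcal K(aF_n)$ pointwise.

Finally, $\|af\|\le n^{-t+o(1)}$ and $\|a\|_F\le n^{-t/2+o(1)}$. By (A.6) and (A.7),

$$\|\hat f_{p,h}-\hat f\|\preceq n^{-t}+n^{-2/5-t/2}.$$

Since $t>2/5$, this gives $\|\hat f_{p,h}-\hat f\|=o_p(n^{-2/5})$. The minimizing weights do at least as well. ∎
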